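\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{\textbf{Macroscopic Poisson Hypothesis for the Generalized Jackson Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Generalized Jackson Networks on countable graphs without passing to a mean-field limit. The routing matrix is double semi-stochastic and satisfies a mild spreading condition. The service laws may depend on the node; their moments of order $2+\delta$ are bounded above and their means are bounded below. For bounded Poisson initial loads and bounded external traffic, we prove that replacing the current state by independent Poisson queues with the same means changes the mean cumulative flows up to time $T$ by only $O(T^{1-\gamma})$.

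For closed networks we deduce that the flows follow a deterministic system of mean-field type, with renormalized service functions, up to an error $O(T^{1-\gamma})$ uniform over the nodes. This holds for all bounded initial loads if the network is periodic, and for underloaded ones if it has no symmetry at all. Consequently, on Cayley graphs the density of an ergodic stationary state determines its throughput, and on $\mathbb{Z}^d$ finite-range routing with drift leads to the Euler equation, also after shocks appear.

\textbf{Keywords:} Jackson Networks, Poisson Hypothesis, double semi-stochastic matrices, concentration of flows, equation of state.
\end{abstract}

\section{Introduction}

The subject of this paper is the long-time behavior of infinite queuing networks. A Generalized Jackson Network -- GJN -- consists of FIFO servers with arbitrary service times, between which the customers move according to a Markov matrix $P$. For exponential service times there are product stationary states, which Kelbert, Kontsevich and Rybko \cite{KKR} studied on countable graphs. For other service laws no formula is available.

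The usual way out is the Poisson Hypothesis (PH). One treats the flows as independent and Poissonian, and obtains a closed system for their means. Rybko and Shlosman \cite{RS1}, \cite{RS} justified this in the mean-field limit, where each server is replaced by $N\rightarrow\infty$ copies. In particular, \cite{RS} treats countable networks with double semi-stochastic $P$. In the network itself the flows are in general neither Poissonian nor independent. We ask whether the \emph{conclusion} of PH survives: do the flows still obey a closed deterministic equation?

We show that on long time scales they do. Throughout, $P$ is double semi-stochastic, and a customer makes on average $O(\sqrt m)$ visits to any given node in $m$ steps. The service times have uniformly bounded moments of order $2+\delta$ and means bounded below. They need not have densities.

\begin{itemize}
\item \emph{Weak macroscopic PH} (Theorem \ref{weak}). Start from Poisson queues with bounded means, under bounded external traffic. At any moment one may forget everything except the mean queue lengths, and restart from independent Poisson queues. The mean cumulative flows up to time $T$ change by $O(T^{1-\gamma})$, $\gamma>0$.

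\item \emph{Strong macroscopic PH} (Theorems \ref{finite} and \ref{infinite}). In a closed network there are nondecreasing functions $\Phi_i$ such that the cumulative flows coincide, up to $O(T^{1-\gamma})$, with those of the system
\[
\dot z_j=\sum_i\Phi_i(z_i)p_{ij}-\Phi_j(z_j).
\]
For periodic networks one function $\Phi$ serves for all nodes and all bounded initial loads. For arbitrary networks the statement holds for initial loads below a given underloaded one.
\end{itemize}

The closest results known to us are hydrodynamic limits. They concern exponential service on $\mathbb{Z}^d$ \cite{Re}, one-dimensional attractive systems \cite{BGRS}, and queues in series with general service \cite{GW}, \cite{Se}. Their proofs use attractiveness or a last-passage formula, and a general GJN has neither. Its stationary states are not known either. Even for queues in series, their existence at every load \cite{MP} is tied to the differentiability of the last-passage shape function, which was proved only recently \cite{JRS}. Our argument uses no information about stationary states.

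The idea is the following. One extra customer can only increase the flows. Her contribution, on the other hand, is at most the flow she would produce in an empty network, since she can only delay the others. The gap between her contribution and this bound is a nonnegative supermartingale. Summing over the customers gives a concentration inequality which does not depend on the size of the network (Theorem \ref{conc}). Since the flows are concentrated, they can be squeezed between those of two auxiliary motions, both ending in exactly Poissonian configurations.

Our theorems are about cumulative flows. They do not describe the law of an individual queue, and the functions $\Phi_i$ are not explicit. We show that on a Cayley graph the density of an ergodic stationary state determines its throughput. We do not prove the existence or uniqueness of such a state.

\section{Open systems}

\subsection{Markov chain}

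Let $S$ be a countable set of nodes. Let $P=(p_{ij})$ be double semi-stochastic, i.e. nonnegative with all row sums and column sums at most $1$. With probability $1-\sum_jp_{ij}$ the chain goes from $i$ to the absorbing state $\infty$.

All vectors are bounded rows indexed by $S$, with the supremum norm $\|\cdot\|$. Inequalities are coordinate-wise, and numbers are identified with constant vectors. We put $L=P-I$, so that $1L\leq0$.

We assume the \emph{spreading condition}
\begin{equation}
\sum_{n=0}^m(P^n)_{ij}\leq C\sqrt{m+1}\quad\text{for all }i,j,m.\label{spread}
\end{equation}
It holds for every chain with bounded Green function, for every random walk on $\mathbb{Z}^d$ which does not stand still, and for the simple random walk on any infinite connected regular graph. For $0<\kappa\leq1$ it implies
\begin{equation}
(G_\kappa)_{ij}\leq C\kappa^{-1/2},\quad\text{where }G_\kappa=\sum_{n\geq0}(1-\kappa)^nP^n.\label{green}
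\end{equation}

\subsection{The servers network}

Node $i$ has one FIFO server, with service time $\sigma_i>0$. We assume that for some $\delta\in(0,1]$
\begin{equation}
\sup_i\E\sigma_i^{2+\delta}<\infty,\qquad\inf_i\E\sigma_i>0.\label{mom}
\end{equation}
External customers come to $i$ in a Poisson flow of rate $v_i\geq0$, and we assume $\sum_nvP^n\leq K$. No underload condition is imposed in this section.

We also allow a fixed travel time $\Delta\geq0$ between nodes. It is needed only in Claim \ref{fast}, and elsewhere the reader may take $\Delta=0$. In this section the constants $C$ depend only on $K$ and on (\ref{spread}), (\ref{mom}). In particular, they do not depend on $\Delta$.

We attach the randomness to the nodes, as in \cite{SY}, \cite{BF}. Node $i$ has a stack of independent \emph{marks} $(\sigma_i(n),\chi_i(n))$, $n\geq1$. Its $n$-th service lasts $\sigma_i(n)$ and sends the customer to $\chi_i(n)\in S\cup\{\infty\}$. The destination has the law $p_{i\cdot}$ and is independent of $\sigma_i(n)$. Let $D_j(t)$ be the number of services completed at $j$ by time $t$.

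A \emph{state} $x$ consists of a finite list of customers and of times $r_i\geq0$. Customer $c$ is due at the node $i_c$ at time $s_c\geq0$, and server $i$ is unavailable before $r_i$. The list includes the future external arrivals. Unless stated otherwise, $r_i=0$.

A \emph{schedule} assigns starting times to an initial segment of each stack, finitely many in every bounded time interval. The services at $i$ must follow each other without overlap, from time $r_i$ on. The $n$-th of them may start only when $n$ customers have arrived at $i$. The following monotonicity is classical \cite{SY}, \cite{BF}.

\begin{claim}\label{mono}
No schedule starts a service earlier than the network does. Hence $D_j(t)$ does not decrease if customers are added, or if any of $s_c$, $r_i$, $\sigma_i(n)$, $\Delta$ is decreased.
\end{claim}

\begin{proof}
Use induction over the services of the schedule, in chronological order. The preceding service at the same node, and the arrivals which the given service needs, occur in the network no later than in the schedule.
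\end{proof}

A \emph{lazy regime} is any non-anticipating way to run the network in which the servers may stay idle or neglect some customers. Its marks can be read from the stacks, and then it is a schedule. So its mean flows do not exceed those of the network.

For infinitely many customers, $D_j(t)$ is defined by keeping only those who enter in a finite set $S_0$, and taking the increasing limit $S_0\uparrow S$. All arguments below are made for finite $S_0$, and this limit is taken before any other. We write
\[
u^\rho_j(t)=\E D_j(t)
\]
when the initial queue lengths are independent Poisson variables with means $\rho_i$.

By (\ref{mom}), $\sup_i\E e^{-(\sigma_i\wedge1)}<1$. So a node starts or completes on average at most $C(1+h)$ services in a time interval of length $h$. Let $g_t(i,j)$ be the mean number of services completed at $j$ by time $t$ by a customer who starts at $i$ and is alone in the network; $g_t=0$ for $t\leq0$. Conditioning on her route and using the exponential Chebyshev inequality, we get
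\begin{equation}
g_t(i,j)\leq\sum_{n\geq0}\min\{1,e^{t-c_0n(1+\Delta)}\}(P^n)_{ij}\label{g1}
\end{equation}
with $c_0>0$. Hence
\begin{equation}
g_t(i,j)\leq C\sqrt{1+t},\qquad\sum_ig_t(i,j)\leq C\Big(1+\frac t{1+\Delta}\Big).\label{g2}
\end{equation}
These bounds remain true, uniformly in $b\geq1$, if every $\sigma_i$ is replaced by $\sigma_i\wedge b$.

\begin{claim}\label{paint}
Fix $j,t$, and let $V(x)$ be the mean of $D_j(t)$ for the initial state $x$.

(a) Adding a customer $(i,s)$ increases $V$ by at most $g_{t-s}(i,j)$.

(b) Raising $r_i$ by $h$ decreases $V$ by at most $C(1+h)\min\{1,g_t(i,j)\}$.

(c) Replacing all $\sigma_i$ by $\sigma_i\wedge b$, $b\geq1$, increases $V$ by at most $C(1+t)^2b^{-1-\delta}$.

(d) Replacing $P$ by $(1-\kappa)P$ decreases $V$ by at most $C\kappa(1+t)^2$.
\end{claim}

\begin{proof}
The directions of the changes follow from Claim \ref{mono}. To bound them, we run the faster of the two networks and paint some customers, so that the services of the unpainted ones form a lazy regime of the slower network. The change of $V$ is then at most the mean flow of painted customers at $j$. A customer painted at $i$ at time $s$, before her service there, contributes at most $g_{t-s}(i,j)$. Indeed, her further marks are fresh, and waiting only delays her.

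In (a) paint the new customer.

In (b) paint those who start a service at $i$ during $[r_i,r_i+h)$. This gives the bound with $g_t$. For the other bound, delay the whole evolution by $h$; the result is a schedule.

In (c), suppose an unpainted customer starts a service at $i$ at time $\tau\leq t$, and its untruncated length is $\sigma>b$. In the lazy regime this service gets its full length. Paint this customer after the service, and paint everybody who starts at $i$ during $(\tau,\tau+\sigma)$. On average each node paints at most
\[
C(1+t)\,\E[1+\sigma_i;\,\sigma_i>b]\leq C(1+t)b^{-1-\delta}
\]
customers. The same bound holds for the number of long services at $j$. Now use (\ref{g2}) and $1P\leq1$.

In (d) paint the customer with probability $\kappa$ after each service, and conclude in the same way.
\end{proof}

In particular, for $\rho,\rho'\geq0$,
\begin{equation}
0\leq u^{\rho+\rho'}(t)-u^\rho(t)\leq\rho'g_t.\label{lip}
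\end{equation}

\subsection{Concentration of the flows}

Below $\|\cdot\|_p$ denotes the $L^p$-norm of a random variable.

\begin{theorem}\label{conc}
Suppose that all service times are at most $b$, where $b\geq1$. Fix $j,t$ and a state $x$, and put
\[
B=b+\sup_ig_t(i,j),\qquad\Gamma=\sum_cg_t(i_c,j).
\]
Then for every integer $p\geq1$
\[
\|D_j(t)-\E D_j(t)\|_{2p}^2\leq C_pB(\Gamma+B).
\]
The same holds if the list of customers is a finite Poisson point process, with $\Gamma$ replaced by its mean.
\end{theorem}

We use two standard facts. Let $M$ be a martingale with increments $\nabla M_k$, and let $A_m=\sum_{k\leq m}\E[(\nabla M_k)^2|\mathcal{F}_{k-1}]$. Burkholder's inequality \cite{Bu} states that
\[
\E|M_\infty-M_0|^{2p}\leq C_p\big(\E A_\infty^p+\E\sup_k|\nabla M_k|^{2p}\big).
\]
Garsia's lemma \cite[Ch.~VI]{DM} states that if $\E[A_\infty-A_m|\mathcal{F}_m]\leq\E[Z|\mathcal{F}_m]$ for all $m$, then $\|A_\infty\|_p\leq p\|Z\|_p$.\medskip

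\begin{proof}
We generate the process step by step. At each step take the customer $c$ with the smallest $s_c$, breaking ties in a fixed order. Let $i=i_c$ and $\tau=\max(s_c,r_i)$, and draw a mark $(\sigma,\chi)$. Replace $r_i$ by $\tau+\sigma$, and $(i_c,s_c)$ by $(\chi,\tau+\sigma+\Delta)$. If $\chi=\infty$, put $s_c=\infty$. Stop when all $s_c>t$.

Let $x_k$ be the state after $k$ steps. Let $I_k$ be the indicator that at step $k$ we had $i=j$ and $\tau+\sigma\leq t$. The customers are taken in the order of their arrival, so this is our FIFO network. Therefore
\[
M_k=I_1+\dots+I_k+V(x_k)
\]
is the Doob martingale of $D_j(t)$.

For every customer $c$ put, using her current values $i_c,s_c$,
\[
a^c_k=V(x_k)-V(x_k\setminus c),\qquad n^c_k=g_{t-s_c}(i_c,j),\qquad h^c_k=n^c_k-a^c_k.
\]
By Claim \ref{paint}(a), $0\leq h^c_k\leq n^c_k\leq B$.

Suppose step $k$ does not serve $c$. Then it is also the first step for the state $x_{k-1}\setminus c$. So $\nabla n^c_k=0$, and $\nabla h^c_k$ has conditional mean zero.

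Suppose step $k$ serves $c$. Then $x_k\setminus c$ is obtained from $x_{k-1}\setminus c$ by raising $r_i$ to $\tau+\sigma$. Raising it to $\tau$ changes nothing, because nobody arrives before $s_c$. So by Claim \ref{paint}(b)
\[
\ell_k:=V(x_{k-1}\setminus c)-V(x_k\setminus c)\in[0,CB],
\]
and
\begin{equation}
\nabla M_k=I_k+\nabla n^c_k-\nabla h^c_k-\ell_k.\label{incr}
\end{equation}
Since $\tau\geq s_c$, the definition of $g$ gives $\E[I_k+\nabla n^c_k|\mathcal{F}_{k-1}]\leq0$. By (\ref{incr}), also $\E[\ell_k+\nabla h^c_k|\mathcal{F}_{k-1}]\leq0$.

Thus $n^c$ and $h^c$ are supermartingales. Moreover, given $\mathcal{F}_m$, the sums of $I_k$ and of $\ell_k$ over the later steps serving $c$ have means at most $n^c_m$. Any supermartingale $Z$ with values in $[0,B]$ satisfies
\[
\E\Big[\sum_{k>m}(\nabla Z_k)^2\Big|\mathcal{F}_m\Big]\leq B^2-(B-Z_m)^2\leq2BZ_m,
\]
as one sees by expanding $(B-Z_k)^2$. Squaring (\ref{incr}) and summing over the customers, we obtain
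\[
\E[A_\infty-A_m|\mathcal{F}_m]\leq CB\sum_cn^c_m.
\]

We may draw in advance, for each customer, her own route and service times. Let $Y_c$ be the number of services she would complete at $j$ by time $t$ if she never waited, and let $Y=\sum_cY_c$. Then $\sum_cn^c_m\leq\E[Y|\mathcal{F}_m]$. The $Y_c$ are independent, and the Markov property gives $\E Y_c^k\leq k!B^{k-1}\E Y_c$. Expanding $Y^p$, we get $\|Y\|_p\leq C_p(\Gamma+B)$. Since $|\nabla M_k|\leq CB$, the two facts quoted above prove the theorem for a fixed list.

For a Poisson list we apply this conditionally, noting that $\|\Gamma\|_p\leq C_p(\E\Gamma+B)$. It remains to estimate the fluctuations of $V(x)$. Write the list as a union of independent Poisson lists, each located at one node and of mean size at most $1$, and reveal them in turn. Consider a list at $i$ of mean size $\nu$. By Claim \ref{paint}(a), the corresponding martingale increment has conditional absolute moment of order $q$ at most $C_q\nu g_t(i,j)^q$. These bounds sum to at most $C_qB^{q-1}\E\Gamma$, and Burkholder's inequality applies again.
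\end{proof}

\subsection{Weak macroscopic PH}

The mean numbers of customers who at time $t$ are at the nodes, or are travelling to them, form the vector
\[
\bar\rho(t)=\rho+tv+u^\rho(t)L\geq0.
\]
The next theorem says that this vector is all one needs to remember.

\begin{theorem}\label{weak}
Assume (\ref{spread}), (\ref{mom}) and $\sum_nvP^n\leq K$, and put $\alpha=\delta/32$. Let $0\leq\rho\leq K(1+\Delta)$, $T\geq1+\Delta$ and $0\leq t,s\leq T$. Then
\begin{equation}
\big\|u^\rho(t+s)-u^\rho(t)-u^{\bar\rho(t)}(s)\big\|\leq C(T^{1-\alpha}+\Delta).\label{restart}
\end{equation}
Moreover, for independent Poisson initial queues with means $\rho_i$,
\begin{equation}
\sup_j\E|D_j(t)-u^\rho_j(t)|\leq CT^{1-\alpha}.\label{lln}
\end{equation}
If $\Delta=0$ and $\rho$ is integer, then (\ref{lln}) also holds when the initial queue lengths are equal to $\rho_i$.
\end{theorem}

We first explain how to compare two different ways of using the same stacks. This is the point of view of \cite{DF}.

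Let $\eta_k$ be the number of customers who entered at $k$ by time $t$, the initial ones included. These are independent Poisson variables; denote their means by $\nu_k$. If we use the first $w_i$ marks at every node $i$, we get the configuration
\[
\xi^w_k=\eta_k-w_k+\sum_i\#\{n\leq w_i:\chi_i(n)=k\}.
\]
A random finitely supported $W$ is a \emph{stopping vector} if each event $\{W=w\}$ is determined by the entries up to time $t$, by auxiliary independent randomness, and by the marks with $n\leq w_i$. The marks beyond $W$ are then fresh.

Fix $j$ and $s$. Let $F(\xi)$ be the mean of $D_j(s)$ for the initial queue lengths $\xi$ and a fresh external inflow. Put
\[
J(W)=\E\big[W_j+F((\xi^W)^+)\big].
\]

\begin{claim}\label{stop}
Let $W,W'$ be stopping vectors with $\xi^W\geq0$, and let $e_i=\E(W_i-W_i')^+$. Then $J(W)\leq J(W')+e_j+(ePg_s)_j$.
\end{claim}

\begin{proof}
The maximum $W''=W\vee W'$ is a stopping vector. Run the network from $\xi^W$ with the marks beyond $W$. Its services beyond $W''$ form a schedule for the network started from $(\xi^{W''})^+$ with the marks beyond $W''$. Hence $J(W)\leq J(W'')$.

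Next, $(\xi^{W''})^+$ exceeds $(\xi^{W'})^+$ at most by the customers sent by the marks with $W_i'<n\leq W_i$. This event is independent of the $n$-th mark at $i$. So the mean numbers of these customers form the vector $eP$. Apply Claim \ref{paint}(a).
\end{proof}

Now we construct stopping vectors with prescribed means, by the local stopping rule of \cite{LW}. Let $\phi\geq0$, and let $\zeta$ satisfy $\zeta\geq\nu+\phi L$ and $\zeta\geq\eps>0$. Add independent tokens to the customers $\eta$, so as to get a Poisson field of tokens with means $\zeta-\phi L$. Move the tokens one after another. A token at $i$ stops forever with probability $\zeta_i/(\zeta_i+\phi_i)$; otherwise it follows the first unused mark at $i$. Let $U=U(\phi,\zeta)$ count the used marks. It is a stopping vector.

The tokens perform independent walks. The mean numbers $m_i$ of their visits solve
\[
m_k=(\zeta-\phi L)_k+\sum_im_i\frac{\phi_i}{\zeta_i+\phi_i}\,p_{ik}.
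\]
The right side is a contraction in the supremum norm, and the solution is $m=\zeta+\phi$. So, in the limit $S_0\uparrow S$, we have $\E U=\phi$, and the stopped tokens form a Poisson field with means $\zeta$. This field dominates $\xi^U$, and it equals $\xi^U$ if no tokens were added. Therefore
\begin{equation}
J(U)\leq\phi_j+u^\zeta_j(s),\quad\text{with equality and }\xi^U\geq0\text{ if }\zeta=\nu+\phi L.\label{JU}
\end{equation}
The variable $U_i$ is compound Poisson. By (\ref{green}), its $k$-th cumulant is at most $k!B_1^{k-1}\phi_i$, where $B_1=C(1+\|\phi\|/\eps)^{1/2}$. Hence
\begin{equation}
\|U_i-\E U_i\|_{2p}^2\leq C_pB_1(\phi_i+B_1).\label{Uconc}
\end{equation}

Take $t=0$, $W=0$ and $W'=U(\phi,\zeta+\eps)$ in Claim \ref{stop}, and let $\eps\rightarrow0$, using (\ref{lip}). We get the following exact inequality, valid for all nonnegative $\rho,\phi,\zeta$:
\begin{equation}
u^\rho(s)\leq\phi+u^\zeta(s)\quad\text{if }\zeta\geq\rho+\phi L.\label{exact}
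\end{equation}

\begin{proof}[Proof of Theorem \ref{weak}]
\emph{Truncation.} Put $b=T^{1-\delta/3}$ and $\eps=T^{-1/6}$. A tilde will refer to the service times $\sigma_i\wedge b$. Consider truncating the service times and adding $\eps$ to the initial means. By Claim \ref{paint}(c) and (\ref{lip}), this changes the mean flows up to time $4T$ by at most $CT^{1-\delta/6}$, whatever the initial state is.

Let $u=u^\rho(t)$ and $\bar\rho=\bar\rho(t)$. Run the truncated network with the initial means $\rho+\eps$, so that $\nu=\rho+\eps+tv$. Let $W_i$ be the number of services \emph{started} at $i$ by time $t$. It differs from $\tilde D_i(t)$ by at most $1$. In Theorem \ref{conc} we have $B\leq Cb$ and $\E\Gamma\leq CT$, by (\ref{g2}) and the bound on the traffic. Thus
\begin{equation}
\|W_i-u_i\|_{2p}\leq C_pT^{1-\delta/6}.\label{Wconc}
\end{equation}
Since $D_i(t)\leq W_i$ and $\E D_i(t)=u_i$, this proves (\ref{lln}).

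\emph{Restart.} Clearly $W$ is a stopping vector and $\xi^W\geq0$. We have
\begin{equation}
\tilde u^{\rho+\eps}_j(t+s)\leq J(W)\leq\tilde u^{\rho+\eps}_j(t+s+b+\Delta).\label{JW}
\end{equation}
For the first inequality, the services beyond $W$, shifted back by $t$, form a schedule for the network started from $\xi^W$. For the second, perform the services up to $W$ at their actual times, and start the latter network at time $t+b+\Delta$. This is a schedule for the original network.

Let $\Theta=T^{1-\alpha}$, and define
\[
\phi^1=u+\Theta,\quad\zeta^1=\bar\rho+\eps;\qquad\phi^2=(u-\Theta)^+,\quad\zeta^2=\nu+\phi^2L.
\]
Since $1L\leq0$, we have $\zeta^1\geq\nu+\phi^1L$. Also $\zeta^2\geq\eps$. Indeed, $(\phi^2L)_k\geq0$ if $u_k\leq\Theta$, and $(\phi^2L)_k\geq(uL)_k$ otherwise. So the vectors $U^l=U(\phi^l,\zeta^l)$, $l=1,2$, are defined.

In (\ref{Uconc}) we have $B_1\leq CT^{7/12}\leq Cb$. Hence $U^l_i-\phi^l_i$ satisfies the same bound as in (\ref{Wconc}). Since $\alpha<\delta/6$, taking $p$ large gives
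\[
\E(W_i-U^1_i)^+\leq C/T,\qquad\E(U^2_i-W_i)^+\leq C/T.
\]
For the second bound, note that $U^2_i=0$ where $\phi^2_i=0$. These bounds hold for every $i$ in the limit $S_0\uparrow S$, and before the limit the left sides are at most $CT$. By dominated convergence, Claim \ref{stop} and (\ref{JU}) give
\[
\phi^2_j+\tilde u^{\zeta^2}_j(s)-C\leq J(W)\leq u_j+\Theta+\tilde u^{\bar\rho+\eps}_j(s)+C.
\]
Put $w=(\Theta-u)^+$. Then $\phi^2=u-\Theta+w$ and $\zeta^2\geq\bar\rho+wL$. By (\ref{exact}), the left side is at least $u_j-\Theta+\tilde u^{\bar\rho}_j(s)-C$. The two outer terms of (\ref{JW}) differ by at most $C(b+\Delta)$, and (\ref{restart}) follows.

\emph{Deterministic initial queues.} By truncation and Theorem \ref{conc}, it is enough to compare the means in the truncated network. Let $\kappa=T^{-1/4}$ and $q=\kappa G_\kappa$. We show that, both for Poisson and for deterministic initial queues,
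\begin{equation}
|\E\tilde D_j(t)-\tilde u^{\rho q}_j(t)|\leq CT^{1-\alpha}.\label{det}
\end{equation}
Let every initial customer follow the marks, stopping with probability $\kappa$ before each step. Let $\xi$ be the final configuration, and let $F$ refer to the horizon $t$. Claim \ref{stop} with $W=0$ gives $\E\tilde D_j(t)\leq K/\kappa+\E F(\xi)$.

Conversely, perform only these steps in real time, as a lazy regime. A customer stays at a node no longer than the total work brought to that node. So, given her route of $n$ steps, she needs a mean time at most $Cn(n+1/\kappa)$. Hence the mean number of customers whose final node is $k$, and who are not done by time $b$, is at most $C\kappa^{-2}/b\leq CT^{-1/6}$. Start no services between times $b$ and $2b$, and then run the network with the customers who are done and with the inflow. This gives $\E\tilde D_j(t+2b)\geq\E F(\xi)-CT^{5/6}$.

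In the Poisson case $\E F(\xi)=\tilde u^{\rho q}_j(t)$, and (\ref{det}) is proved. In the deterministic case it suffices, by Claim \ref{paint}(a), to couple $\xi$ with a Poisson field $\pi$ with means $\zeta=\rho q$, so that
\[
\E|\xi_k-\pi_k|\leq CT^{-1/32}\quad\text{for all }k.
\]
The customers choose their final nodes independently. By (\ref{green}), their probabilities satisfy $q_{ck}\leq\eps_0=CT^{-1/8}$.

Reveal the nodes one by one. Let $m_{ck}$ be the probability that $c$ is not placed before $k$. Given the past, the unplaced customers choose $k$ independently, with probabilities $q_{ck}/m_{ck}$. Put $f_k=\sum_cq_{ck}^2/m_{ck}$. The sum of these probabilities has mean $\zeta_k$ and variance at most $f_k$, and the sum of their squares has mean $f_k$. A Bernoulli and a Poisson variable of mean $p$ can be coupled at $L^1$-distance at most $p^2$. So we can choose a Poisson variable $\pi_k$ of mean $\zeta_k$, independent of the past, with $\E|\xi_k-\pi_k|\leq f_k+\sqrt{f_k}$.

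It remains to choose the order. The nodes with $\zeta_k\leq\eps_0$ need no estimate and come last. The others are finitely many, since $S_0$ is finite. Reveal them in the decreasing order of independent labels, uniform on $[0,1]$. If $k$ has label $\theta$, then $m_{ck}$ has mean at least $\theta$ and variance at most $\eps_0\theta$. By Chebyshev's inequality, the mean of $q_{ck}/m_{ck}$ is at most $\min\{1,6\eps_0/\theta\}$. Integrating over $\theta$ gives $\E f_k\leq C\sqrt{\eps_0}$, as required.
\end{proof}

\section{Closed systems}

From now on $P$ is double stochastic, $v=0$ and $\Delta=0$. Conditions (\ref{spread}) and (\ref{mom}) remain in force, and the constants may depend on the network. Now $1L=0$. We put $\mu_i=1/\E\sigma_i$ and $\mu_*=\inf_i\mu_i>0$.

Let $\Phi_i$ be continuous nondecreasing functions, uniformly bounded and vanishing on $(-\infty,0]$. Consider the system
\begin{equation}
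\dot y_i=\Phi_i(z_i),\qquad z=\rho+yL,\qquad y(0)=0.\label{ode}
\end{equation}
It has a solution, by Euler's polygons and a diagonal argument. The vector $z$ satisfies the equation written in the Introduction.

We say that the \emph{strong macroscopic PH holds below the vector $A$} if there are $C,\gamma>0$ such that, for all $0\leq\rho\leq A$, all solutions of (\ref{ode}) and all $t\geq1$,
\begin{equation}
\sup_j\E|D_j(t)-y_j(t)|\leq Ct^{1-\gamma}.\label{strong}
\end{equation}
Here the initial queue lengths are independent Poisson with means $\rho_i$. If $\rho$ is integer, they may also be equal to $\rho_i$.

Call the network \emph{periodic} if the permutations of $S$ preserving $P$ and the service laws have finitely many orbits, and every orbit can be reached from every node. The orbits are the server groups.

\begin{theorem}\label{finite}
For a closed periodic network satisfying (\ref{spread}) and (\ref{mom}) there is a function $\Phi$ such that the strong macroscopic PH holds below every constant $K$, with $\Phi_i=\Phi$ for all $i$. This function is nondecreasing, Lipschitz and positive on $(0,\infty)$. The ratio $\Phi(r)/r$ is nonincreasing, and $\Phi(r)\rightarrow\mu_*$ as $r\rightarrow\infty$.
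\end{theorem}

\begin{theorem}\label{infinite}
Consider any closed network satisfying (\ref{spread}) and (\ref{mom}). Let $A\geq0$ be a bounded vector which is underloaded, in the sense that
\begin{equation}
\limsup_{t\rightarrow\infty}\|u^A(t)\|/t<\mu_*.\label{under}
\end{equation}
Then the strong macroscopic PH holds below $A$, with functions $\Phi_i$ depending only on the network and on $A$. Moreover, for every $\lambda\in(0,\mu_*)$ there is a bounded vector $\rho$ with $\|u^\rho(t)-\lambda t\|\leq Ct^{1-\gamma}$ for all $t\geq1$.
\end{theorem}

The last statement shows that (\ref{under}) allows flows arbitrarily close to the capacity of the slowest servers. By (\ref{lip}) and the law of large numbers, (\ref{under}) always holds if $\|A\|<\mu_*/\sup_i\mu_i$.

Both theorems are proved in two steps. We say that the functions $\Phi_i$ form an \emph{equation of state below} a bounded vector $A^*\geq0$ if two conditions hold. First, there is a number $\lambda_0$ with $\Phi_i=\lambda_0$ on $[A_i^*,\infty)$ for all $i$. Second, for some $\beta\in(0,\alpha]$, all $0\leq\zeta\leq A^*$ and all $s\geq1$,
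\begin{equation}
s\inf_i\Phi_i(\zeta_i)-Cs^{1-\beta}\leq u^\zeta(s)\leq s\sup_i\Phi_i(\zeta_i)+Cs^{1-\beta}.\label{eos}
\end{equation}
We construct equations of state in Sect. \ref{s1} and \ref{s2}, and derive (\ref{strong}) from them in Sect. \ref{s3}. The next two claims are used throughout.

\begin{claim}\label{comp}
Let $0\leq\rho\leq K$, $T\geq1$ and $0\leq t,s\leq T$. Let $\phi$ be any vector, and put $\zeta=\rho+\phi L$.

If $u^\rho(t)\leq\phi$, then $u^\rho(t+s)\leq\phi+u^{\zeta^+}(s)+CT^{1-\alpha}$.

If $u^\rho(t)\geq\phi$ and $\zeta\geq0$, then $u^\rho(t+s)\geq\phi+u^\zeta(s)-CT^{1-\alpha}$.
\end{claim}

\begin{proof}
Let $w=|\phi-u^\rho(t)|$. By (\ref{exact}), $u^{\bar\rho(t)}(s)\leq w+u^{\zeta^+}(s)$ in the first case, and $u^\zeta(s)\leq w+u^{\bar\rho(t)}(s)$ in the second. Apply (\ref{restart}).
\end{proof}

\begin{claim}\label{fast}
For every $\lambda<\mu_*$ there is a constant $K$ such that $u^K(t)\geq\lambda t$ for arbitrarily large values of $t$.
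\end{claim}

\begin{proof}
By Claim \ref{mono} we may slow the network down. Stretch the service times so that all the means become $1/\mu_*$, and introduce a large travel time $\Delta$. Take $\rho=3\mu_*\Delta$, and let $f(t)=\inf_ju^\rho_j(t)$.

By (\ref{exact}) with $\phi=u^\rho(t)-f(t)$, and by (\ref{restart}),
\[
f(2t)\geq2f(t)-C(t^{1-\alpha}+\Delta)\quad\text{for }t\geq1+\Delta.
\]
Here $C$ does not depend on $\Delta$. So for all $n$
\begin{equation}
\frac{f(2^nt)}{2^nt}\geq\frac{f(t)}t-C\Big(t^{-\alpha}+\frac\Delta t\Big).\label{dyad}
\end{equation}

We show by induction on $m\geq0$ that the probability for a server to idle before time $m\Delta$ tends to zero as $\Delta\rightarrow\infty$, uniformly over the servers. Assume this for $m$. Then
\[
D_i((m-1)^+\Delta)=\mu_*(m-1)^+\Delta+o(\Delta)\quad\text{in }L^1,
\]
uniformly in $i$. The columns of $P$ sum to $1$, and the routing noise has variance $O(\Delta)$. So by time $m\Delta$ a given node has received at least $(m+2)\mu_*\Delta-o(\Delta)$ customers, in probability, the initial ones included. By time $(m+1)\Delta$ it can serve only $(m+1)\mu_*\Delta+o(\Delta)$ of them. This gives the statement for $m+1$.

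Thus $f(m\Delta)/(m\Delta)\rightarrow\mu_*$. Take $t=m\Delta$ in (\ref{dyad}), with $m$ large and then $\Delta$ large.
\end{proof}

\subsection{Finite number of server groups}\label{s1}

Let the network be periodic, and let $r\in[0,K]$ be a constant. The vector $u=u^r(t)$ is constant on the orbits. Let $f(t)=u_j$ be its largest coordinate. Since $uL\geq-r$, we have $uP^n\geq u-nr$, and so
\[
(P^n)_{ij}(u_j-u_i)\leq nr.
\]
Every orbit contains a node from which $j$ can be reached. Hence $\|u^r(t)-f(t)\|\leq C$.

Claim \ref{comp} with constant $\phi$ now gives $|f(t+s)-f(t)-f(s)|\leq CT^{1-\alpha}$ for $t,s\leq T$. So the limit of $2^{-n}f(2^nt)$ exists, and for $t\geq1$ it differs from $f(t)$ by at most $Ct^{1-\alpha}$. This limit is additive and monotone in $t$, hence it has the form $t\Phi(r)$. We get
\begin{equation}
\|u^r(t)-t\Phi(r)\|\leq Ct^{1-\alpha},\qquad0\leq r\leq K,\quad t\geq1.\label{const}
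\end{equation}

By (\ref{lip}), $\Phi$ is nondecreasing and Lipschitz. Clearly $\Phi\leq\mu_*$, and Claim \ref{fast} gives $\Phi(\infty)=\mu_*$. Now paint each customer independently with probability $1-\theta$. The unpainted ones form a lazy regime, so $\theta u^r\leq u^{\theta r}$. Thus $\Phi(r)/r$ is nonincreasing, and $\Phi>0$ on $(0,\infty)$.

By (\ref{const}) and monotonicity, the functions $\Phi_i(r)=\Phi(r^+\wedge K)$ form an equation of state below $K$. The cutoff does not affect (\ref{ode}), whose unique solution has $0\leq z\leq K$.

\subsection{Infinite number of server groups}\label{s2}

Without symmetry, a constant load need not produce a constant flow. We construct the loads which do, improving them from one time scale to the next. Each step is a version of the discounted cell problem of \cite{LPV}.

\begin{claim}\label{refine}
Fix $K$. Let $s$ be large, $\eps=s^{-\alpha/10}$ and $T=s^{1+\alpha/2}$. Let $R(\theta)$, $0\leq\theta\leq\ell\leq\mu_*$, be a nondecreasing family of vectors with $R(0)=0$, $R(\ell)\leq K$ and Lipschitz constant at most $4K/\eps$.

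Then to every $\lambda\geq0$ with $u^{R(\ell)}(s)\geq(\lambda+\eps)s$ one can assign a vector $R'(\lambda)$, nondecreasing in $\lambda$ and with $R'(0)=0$, such that:

1. $\|u^{R'(\lambda)}(T)-\lambda T\|\leq C\eps^{3/2}T$;

2. $R'(\lambda)\leq R(\theta)$ if $u^{R(\theta)}(s)\geq(\lambda+\eps)s$;

3. $R'(\lambda)\geq R(\theta)$ if $\|u^{R(\theta)}(s)\|<\lambda s$.
\end{claim}

\begin{proof}
Extend $R$ as a constant on both sides of $[0,\ell]$. Put $M=s^{1+\alpha/4}$ and $\kappa=4K/(\eps M)$, so that $\kappa s=4K\eps^{3/2}$. A hat will refer to the routing matrix $(1-\kappa)P$; thus $\hat L=L-\kappa P$. By Claim \ref{paint}(d),
\begin{equation}
0\leq u^\zeta(s)-\hat u^\zeta(s)\leq C\eps^{3/2}s\quad\text{for all }\zeta\geq0.\label{hat}
\end{equation}
For a vector $\psi$ put
\[
\zeta_i(\psi)=R_i\big((\psi P)_i/M\big)-(\psi L)_i.
\]
Call $\psi$ admissible if $\zeta(\psi)\geq0$; constants are admissible. For admissible $\psi$ define
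\[
\mathcal{M}\psi=\psi+\lambda s-\hat u^{\zeta(\psi)}(s).
\]
By the choice of $\kappa$, for every vector $w\geq0$ and every constant $a\geq0$,
\[
\zeta(\psi-w+a)\geq\zeta(\psi)+w\hat L.
\]
For $w=\hat u^{\zeta(\psi)}(s)$ the right side is a vector of mean queue lengths, so $\mathcal{M}$ preserves admissibility. For $a=0$, the same inequality and (\ref{exact}), applied to the network with the hat, show that $\mathcal{M}$ is monotone.

If $\theta$ is as in statement 2, then $\mathcal{M}(M\theta)\leq M\theta$ by (\ref{hat}). This applies in particular to $\theta=\ell$. Since $\mathcal{M}0\geq0$, the iterates $\mathcal{M}^n0$ increase to a limit $\psi\leq M\theta$. By (\ref{lip}) and dominated convergence, $\psi$ is a fixed point. It is nondecreasing in $\lambda$. Put
\[
R_i'(\lambda)=R_i\big((\psi P)_i/M\big).
\]
Statement 2 is now clear. Let $m=\inf_i\psi_i$. The inequality $\psi\geq\mathcal{M}m$ forces $\|u^{R(m/M)}(s)\|\geq\lambda s$, which gives statement 3.

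Finally, the load $\zeta(\psi)=R'(\lambda)-\psi L$ satisfies $\hat u^{\zeta(\psi)}(s)=\lambda s$. Apply Claim \ref{comp} about $T/s$ times, with $\rho=R'(\lambda)$ and $\phi=-\psi+\mathrm{const}$, and use (\ref{hat}). We get
\[
\|u^{R'(\lambda)}(T)-\lambda T\|\leq C\big(M+\eps^{3/2}T+T^{2-\alpha}/s\big).
\]
Since $M/T=\eps^{5/2}$ and $T^{1-\alpha}/s\leq\eps^5$, this is statement 1.
\end{proof}

Let $A$ satisfy (\ref{under}). Choose $\lambda'<\lambda_0<\lambda_1<\lambda_2<\lambda_3<\mu_*$, with $\lambda'$ larger than the left side of (\ref{under}). By (\ref{lip}) and Claim \ref{fast}, there are $a>0$, $K>\|A\|+a$ and an arbitrarily large $s_0$ such that
\[
\|u^{A+a}(s_0)\|<\lambda's_0,\qquad u^K(s_0)\geq\lambda_3s_0.
\]
Put $s_{n+1}=s_n^{1+\alpha/2}$ and $\eps_n=s_n^{-\alpha/10}$. Put also $\ell_0=\mu_*$, $\ell_1=\lambda_2$, and $\ell_{n+1}=\ell_n-3\eps_n$ for $n\geq1$. For large $s_0$ we have $\eps_{n+1}\leq\eps_n/2$ and $\ell_n>\lambda_1$.

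We construct families $R^n$ on $[0,\ell_n]$, with strictly increasing coordinates. Let $R^0$ be piecewise linear, with the values $0$, $A+a$, $K$ at the points $0$, $\mu_*/2$, $\mu_*$. Given $R^n$, apply Claim \ref{refine} with $s=s_n$. Let $R''$ be the linear interpolation of $R'$ on a grid in $[0,\ell_{n+1}]$, with step between $\eps_{n+1}/4$ and $\eps_{n+1}/2$. Put
\[
R^{n+1}=(1-\eps_{n+1}^2)R''+\eps_{n+1}^2R^n.
\]
The Lipschitz constant of this family is at most $4K/\eps_{n+1}$, as the next step requires. For $n\geq1$ we have
\begin{gather}
\|u^{R^n(\lambda)}(s_n)-\lambda s_n\|\leq\eps_ns_n,\label{R1}\\
R^n(\lambda-3\eps_n)\leq R^{n+1}(\lambda)\leq R^n(\lambda+3\eps_n).\label{R2}
\end{gather}
Indeed, (\ref{R1}) follows from statement 1 and (\ref{lip}), since $\eps_{n-1}^{3/2}=o(\eps_n)$. Then (\ref{R2}) follows from statements 2 and 3 with $\theta=\lambda\pm2\eps_n$. At the first step, statement 3 gives $R^1(\lambda'+\eps_1)\geq A$.

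For $r\geq0$ let
\[
\Phi^n_i(r)=\max\{\lambda\in[0,\lambda_1]:R^n_i(\lambda)\leq r\}.
\]
These functions are continuous, vanish at $0$, and equal $\lambda_1$ at $K$. By (\ref{R2}) they converge uniformly to functions $\Phi_i$, with $|\Phi_i-\Phi_i^n|\leq6\eps_n$. We have $\Phi_i(A_i)\leq\lambda'+7\eps_1<\lambda_0$. So we can choose $A_i^*\in[A_i,K]$ with $\Phi_i(A_i^*)=\lambda_0$.

Let $0\leq\zeta\leq A^*$ and $\lambda=\sup_i\Phi_i(\zeta_i)$. Then $\zeta\leq R^n(\lambda+6\eps_n)$, and so $u^\zeta(s_n)\leq(\lambda+7\eps_n)s_n$ by (\ref{R1}). For $s\in[s_{n+1},s_{n+2}]$, apply Claim \ref{comp} repeatedly, with constant $\phi$ and time step $s_n$. We get
\[
\frac{u^\zeta(s)}s\leq\lambda+C\Big(\eps_n+\frac{s_n}{s_{n+1}}+\frac{s_{n+2}^{1-\alpha}}{s_n}\Big).
\]
Since $(1+\alpha/2)^2(1-\alpha)<1$, the error is at most $Cs^{-\beta}$ for some $\beta>0$. The lower bound in (\ref{eos}) is proved in the same way.

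Thus the functions $\min\{\Phi_i(r^+),\lambda_0\}$ form an equation of state below $A^*\geq A$. The last statement of Theorem \ref{infinite} follows by taking $A=0$, $\lambda_0=\lambda$ and $\rho=A^*$.

\subsection{Strong macroscopic PH}\label{s3}

The following claim completes the proofs of Theorems \ref{finite} and \ref{infinite}.

\begin{claim}\label{main}
If the functions $\Phi_i$ form an equation of state below $A^*$, then the strong macroscopic PH holds below $A^*$ with these functions.
\end{claim}

\begin{proof}
Let $0\leq\rho\leq A^*$ and $u=u^\rho$, and let $T$ be large. By (\ref{lln}) it is enough to show that $\|u(t)-y(t)\|\leq CT^{1-\beta/15}$ for $t\leq T$. Note that $0\leq z\leq A^*$ at all times. Indeed, $\dot z_i\leq0$ when $z_i\geq A_i^*$, and $\dot z_i\geq0$ when $z_i\leq0$.

\emph{Step 1: the customers do not pile up.} We prove that for all $t\leq T$ and all $n$
\begin{equation}
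\|u(t)P^n-u(t)\|\leq C(n+T^{1-\beta/3}).\label{pile}
\end{equation}
Let $\kappa=T^{\beta/3-1}$ and $G=G_\kappa$. Let the hat again refer to $(1-\kappa)P$, so that $G\hat L=-I$. Put $\Psi(t)=\bar\rho(t)G$. Suppose that for some constant $a\geq0$
\[
w:=A^*G+a-\Psi(t)\geq0.
\]
At $t=0$ this holds with $a=0$. We have $\bar\rho(t)\geq A^*+w\hat L$, and so (\ref{exact}) gives $\hat u^{A^*}(h)\leq w+\hat u^{\bar\rho(t)}(h)$.

Let $h\leq T^{1-2\beta/3}$, so that $\kappa h^2\leq T^{1-\beta}$, and let $f=u(t+h)-u(t)$. By (\ref{restart}), Claim \ref{paint}(d) and (\ref{eos}),
\[
f\geq\lambda_0h-w-CT^{1-\beta}.
\]
On the other hand, apply Claim \ref{comp} at time $h$ with the constant $\phi=\|u(h)\|$. Together with (\ref{eos}) it gives $f\leq\lambda_0h+CT^{1-\beta}$. The columns of $\kappa PG$ sum to $1$, and therefore
\[
\Psi(t+h)=\Psi(t)-f+\kappa fPG\leq A^*G+a+CT^{1-\beta}.
\]
After $O(T^{2\beta/3})$ such steps we get $\Psi(t)\leq C/\kappa$ for all $t\leq T$. Summing in blocks of length about $1/\kappa$, we obtain $\sum_{k<n}\bar\rho(t)P^k\leq C(n+1/\kappa)$. Since $u(t)L=\bar\rho(t)-\rho$, this proves (\ref{pile}).

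\emph{Step 2: the upper bound.} We double the variables as in \cite{Kr}, \cite{CL}, but only in time, so that no geometry of $S$ is needed. Put $\eps=T^{-\beta/15}$ and $s=\eps^5T=T^{1-\beta/3}$. For $i\in S$, $0\leq t\leq T$ and $\tau\geq0$ let
\[
H(i,t,\tau)=u_i(t)-y_i(\tau)-\frac{(t-\tau)^2}{\eps T}-2\eps t,
\]
and let $H^*=\sup H$. It suffices to show that $H^*\leq C\eps T$.

Fix $(j,t,\tau)$ with $H(j,t,\tau)\geq H^*-1$. Since $y_j$ is Lipschitz and $H(j,t,t)\leq H^*$, we have $|t-\tau|\leq C\eps T$. So the number $\lambda=2(t-\tau)/(\eps T)$ is bounded. Define
\[
\phi_i=\min_{\theta\geq-\tau}\Big[y_i(\tau+\theta)-\lambda\theta+\frac{2\theta^2}{\eps T}\Big]\leq y_i(\tau).
\]
The minimum is attained at some $\theta_i$ with $|\theta_i|\leq C_1\eps T$, where $C_1\geq1$. If $\min(t,\tau)\leq C_1\eps T$, then $H^*\leq u_j(t)+1\leq C\eps T$, and we are done. We show that the opposite case is impossible.

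In that case all the minima are interior. Put $z^*_i=z_i(\tau+\theta_i)$. Then
\begin{equation}
\Phi_i(z_i^*)=\lambda-\frac{4\theta_i}{\eps T},\qquad\rho+\phi L\leq z^*.\label{touch}
\end{equation}
The inequality holds because $\phi-y(\tau+\theta_i)$ is maximal at the node $i$.

Let $d_i=H^*-H(i,t,\tau)\geq0$. Then $d_j\leq1$, and $u(t)=y(\tau)+M-d$ for a constant $M$. The inequality $H(i,t-h,\tau+\theta)\leq H^*$ reads
\begin{equation}
u_i(t-h)\leq M+y_i(\tau+\theta)-\lambda\theta-(\lambda+2\eps)h+\frac{(h+\theta)^2}{\eps T}.\label{Hin}
\end{equation}
Take $\theta=\theta_i$. For $h=0$ we get $\theta_i^2\leq\eps Td_i$, using $\phi_i\leq y_i(\tau)$. For $h=s$ we get
\begin{equation}
u(t-s)\leq M+\phi-(\lambda+2\eps)s+\frac{2s^2}{\eps T}.\label{past}
\end{equation}

Call the node $i$ good if $d_i\leq\eps^3T/16$. By (\ref{touch}), $|\Phi_i(z^*_i)-\lambda|\leq\eps$ at the good nodes. The node $j$ is good, so $\lambda+\eps\geq0$ and $\lambda-\eps\leq\lambda_0$.

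The bad nodes have little influence on $j$. Indeed, $\|y(\tau)P^n-y(\tau)\|\leq Cn$, and so (\ref{pile}) gives $(dP^n)_j\leq C(n+s)$. By (\ref{g1}), $(dg_s)_j\leq Cs^2$. Hence
\[
\sum_{i\text{ bad}}g_s(i,j)\leq\frac{Cs^2}{\eps^3T}=C\eps^7T.
\]
Replace $z^*_i$ by $0$ at the bad nodes, and use (\ref{lip}) and (\ref{eos}). Since $T^{1-\beta}\leq\eps^7T$, we obtain
\[
u_j^{z^*}(s)\leq(\lambda+\eps)s+C\eps^7T.
\]
Now (\ref{past}), (\ref{touch}) and Claim \ref{comp} give
\[
u_j(t)\leq M+y_j(\tau)-\eps^6T+C\eps^7T.
\]
For large $T$ this contradicts $d_j\leq1$.

\emph{Step 3: the lower bound.} Repeat Step 2 with $y_i(\tau)-u_i(t)$ in place of $u_i(t)-y_i(\tau)$, with $\lambda=2(\tau-t)/(\eps T)$, and with
\[
\phi_i=\max_{\theta\geq-\tau}\Big[y_i(\tau+\theta)-\lambda\theta-\frac{2\theta^2}{\eps T}\Big]\geq y_i(\tau).
\]
Now $u(t)=y(\tau)-M+d$ and $\rho+\phi L\geq z^*\geq0$. As before $\theta_i^2\leq\eps Td_i$, while (\ref{past}) becomes
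\[
u(t-s)\geq-M+\phi-(\lambda-2\eps)s-\frac{2s^2}{\eps T}.
\]
The estimates for the good and the bad nodes are unchanged. Replacing $z_i^*$ by $A_i^*$ at the bad nodes, we get $u^{z^*}_j(s)\geq(\lambda-\eps)s-C\eps^7T$. The second part of Claim \ref{comp} then gives $d_j\geq\eps^6T-C\eps^7T$, which is again a contradiction.
\end{proof}

\subsection{Stationary states and the Euler equation}

We end with two applications. In both of them all nodes have the same service law, with a finite moment of order $2+\delta$, and $\Phi$ is the function of Theorem \ref{finite}.

\begin{corollary}\label{stat}
Let $S$ be a group and $p_{ij}=p(i^{-1}j)$, where the support of the probability $p$ generates $S$ and (\ref{spread}) holds. Suppose the initial queue lengths and residual service times form a translation-invariant ergodic field with finite means, independent of the marks. If the mean queue length is $r$, then $D_j(t)/t\rightarrow\Phi(r)$ in $L^1$. In particular, every stationary state of this kind with density $r$ has throughput $\Phi(r)$.
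\end{corollary}

\begin{proof}
Complete the residual services at once, and let $\eta$ be the resulting queue lengths. This field is ergodic and has mean $r$. By Claim \ref{mono} the operation can only increase the flows. Let $r_i$ denote the residual times. Delaying the new network by $h$ and using Claim \ref{paint}(a),(b), we see that the mean increase is at most
\[
C(1+h)+Ct\,\E[1+r_i;\,r_i>h].
\]
Since $h$ is arbitrary, it is $o(t)$.

Replacing $\eta$ by $\eta'=\eta\wedge K$ costs at most $Ct\,\E(\eta_i-K)^+$. Given $\eta'$, the flow is $u_j^{\eta'}(t)+O(t^{1-\alpha})$ in $L^1$, by Theorem \ref{weak}.

Let $q=\kappa G_\kappa$. Then $\eta'q-\eta'=wL$, where $w=(1-\kappa)\eta'G_\kappa$ lies between $0$ and $K/\kappa$. Applying (\ref{exact}) with $w$ and with $K/\kappa-w$, we get $\|u^{\eta'}(t)-u^{\eta'q}(t)\|\leq K/\kappa$.

The $p$-average of the translations is a contraction in $L^2$, and its fixed vectors are constants. By the mean ergodic theorem, $(\eta'q)_i\rightarrow\E\eta_i'$ in $L^2$ as $\kappa\rightarrow0$. Now use (\ref{lip}) and (\ref{const}), and let $t\rightarrow\infty$, then $\kappa\rightarrow0$, then $K\rightarrow\infty$.
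\end{proof}

\begin{corollary}\label{euler}
Let $S=\mathbb{Z}^d$, and let $P$ be a finite-range random walk with step law $p$ and mean step $m\neq0$. Let $\rho_0\geq0$ be a bounded function of bounded variation with compact support. Take independent Poisson initial queues, whose means $\rho_i$ are the averages of $\rho_0$ over the cubes $(i+[0,1)^d)/N$. Then for all $t\geq0$ and $\psi\in C_c^\infty(\mathbb{R}^d)$ the queue lengths $Q_i$ satisfy
\[
N^{-d}\sum_iQ_i(Nt)\psi(i/N)\rightarrow\int\varrho(x,t)\psi(x)\,dx\quad\text{in probability}.
\]
Here $\varrho$ is the entropy solution of $\partial_t\varrho+m\cdot\nabla\Phi(\varrho)=0$ with $\varrho(\cdot,0)=\rho_0$.
\end{corollary}

\begin{proof}
Put $\psi_i=\psi(i/N)$. At time $Nt$,
\[
\sum_i(Q_i-z_i)\psi_i=\sum_i(Q_i(0)-\rho_i)\psi_i+\sum_i(D_i-y_i)\sum_kp_{ik}(\psi_k-\psi_i)+Z,
\]
where $Z$ is the routing martingale, of variance $O(N^{d-1})$. In $L^1$ the first sum on the right is $O(N^{d/2})$, and the second is $O(N^{d-\gamma})$ by Theorem \ref{finite}. So we may replace $Q$ by $z$.

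The equation for $z$ is a monotone conservative scheme, and the argument of \cite{CM} applies to it. Namely, it is a translation-invariant contraction in $\ell^1$, so the total variation does not grow, and the rescaled solutions are compact in $C([0,t];L^1_{\mathrm{loc}})$. Since $\Phi$ is monotone, for every constant $k\geq0$
\[
\frac d{dt}|z_j-k|\leq\sum_xp(x)\Big(|\Phi(z_{j-x})-\Phi(k)|-|\Phi(z_j)-\Phi(k)|\Big).
\]
In the limit these become Kruzhkov's entropy inequalities, which have only one bounded solution with the given initial value \cite{Kr}.
\end{proof}

\end{document}
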